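# Differential transcendence in infinite server queues with Markovian discounted inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discounted infinite server queue of Rabehasaina and Woo, whose batch sizes form a finite Markov chain. Service times are exponential with rate $\mu$, and interarrival times are of phase type with a density that is positive at the origin. Consider one queue with positive batch sizes, the largest of which can occur twice in a row. If the discount rate is not one of $0,\mu,\mu/2,\mu/3,\dots$, we prove that the moment generating function, at any given positive time or in the limit, satisfies an algebraic differential equation if and only if the batch sizes are independent. The excluded set is exact: at each of these rates we construct a dependent chain for which the queue has, at each time, the same distribution as with independent batches. With only two batch sizes the equivalence holds at every rate, so that dependence already rules out a Panjer-type recursion. Sufficient conditions for differential transcendence are also given for multivariate inputs.

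## 1. Introduction

An infinite server queue in which each batch leaves as a whole is also a model for Incurred But Not Reported (IBNR) claims. Batch sizes become claim amounts, service times become reporting delays, and amounts are discounted at a rate $\alpha\ge0$. With Poisson arrivals and independent and identically distributed (iid) batches, the resulting distribution is compound Poisson. Its moment generating function (mgf) is explicit [RW17, Proposition 4], and for $\alpha=0$ its probabilities obey Panjer's recursion [P81].

Rabehasaina and Woo [RW18] let the batches follow a finite Markov chain. They compute two moments when service or interarrival times are exponential, and write the mgf as a matrix product for deterministic arrivals. For Poisson arrivals they obtain a differential system in time, related to that of [MT02], and remark that its solution is explicit only in special cases. The same difficulty motivates the scaling limits in [R18]. These papers prove no impossibility result, and Markovian structure alone is not an obstacle. With single arrivals and exponential service, phase-type input leads to linear differential equations for the generating function [RN80], and two-state environments lead to Kummer functions [BX04].

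This paper shows where such formulas stop. A function is *differentially algebraic* if it satisfies a nonzero polynomial relation $R(s,G,G',\dots,G^{(n)})=0$, and *differentially transcendental* otherwise. The first class contains the elementary functions and the Bessel and hypergeometric functions with fixed parameters. It is closed under algebraic operations, composition, inversion and taking primitives; see [Ru89].

We assume exponential service with rate $\mu$, and phase-type interarrival times with positive density at $0$, which includes Poisson arrivals. We call $\alpha$ *resonant* if
$$\alpha\in\{0\}\cup\{\mu/n:\ n=1,2,\dots\}.$$
Theorem 8 concerns one queue with positive batch sizes, the largest of which can be repeated. For non-resonant $\alpha$, its mgf is differentially algebraic exactly when the batches are iid. No genericity is assumed of the transition matrix, the load or the time. Theorem 10 shows that this equivalence fails at every resonant rate. For resonant rates, empty batches and several queues we obtain sufficient conditions for transcendence, but not a full classification. Formulas in which $s$ enters the *parameters* of a special function are not excluded, and Example 13 gives one.

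Classifications of this kind are known for quadrant walks [DHRS18] and for reflected Brownian motion in a wedge [BEFHR21], where they come from difference equations. We know of none for infinite server queues. The closest methods are those of parameterized differential Galois theory [CS07, HMO17], in particular Dreyfus's version [D14] of the density theorem of Ramis. From that theory we borrow the idea of letting the exponential torus and its conjugates under monodromy act on differential relations. That theory treats the variable of a linear system and its parameter as independent. Here both are functions of $s$, and transcendence in two variables need not survive restriction to a curve. We therefore argue directly, using Carlson's theorem and the zeros of a family of solutions.

Section 2 sets up the model and proves two lemmas. Section 3 derives a spectral condition that is necessary for differential algebraicity. Section 4 analyses it for non-resonant and resonant rates. Section 5 applies it to queues whose customer types are determined by a semi-Markov environment.

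## 2. Model description

Batches arrive at the epochs $T_1<T_2<\cdots$ of a renewal process $\{N_t,\ t\ge0\}$ with $T_0=0$ and generic interarrival time $\tau$. They form a stationary, irreducible and aperiodic Markov chain $(X_i)$ on a finite set $\mathcal S\subset\mathbb N^k$, with transition matrix $P$ and stationary row vector $\boldsymbol\pi$. The $X_{ij}$ customers who join queue $j$ at time $T_i$ share a service time $L_{ij}$ distributed as $L_j$. The service times, the chain and the arrival process are mutually independent. As in [RW18], the object of study is
$$\tilde Z_j(t)=\sum_{i=1}^{N_t}X_{ij}\,e^{-\alpha(T_i+L_{ij}-t)}\,\mathbb 1_{[t<T_i+L_{ij}]},\qquad j=1,\dots,k.$$
We put $G_t(s)=\mathbb E\,e^{s\tilde Z_1(t)}$ and $G_\infty=\lim_{t\to\infty}G_t$. Since $G_t$ is a linear combination of the entries of the matrix mgf of [RW18] at $(s,0,\dots,0)$, its transcendence implies that of at least one entry.

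Let $K\ge1$ be the largest value of $x_1$ on $\mathcal S$, and let $\mathcal S_*=\{x\in\mathcal S:x_1=K\}$. The following assumptions hold throughout.

- **(A1)** $L_1$ is exponential with rate $\mu$.
- **(A2)** $\tau$ is of phase type, with initial probability vector $\gamma$, subgenerator $\Lambda$ and exit vector $\chi=-\Lambda\mathbf 1$. Its density at the origin, $\lambda=\gamma\chi$, is positive. Unreachable phases are removed.
- **(A3)** The restriction $P_*$ of $P$ to $\mathcal S_*$ is irreducible and nonzero. For $k=1$ this means $P(K,K)>0$.

**Notation.** We write $\mathbf 1$ for a column of ones, $e_x$ for a coordinate vector, and $\Delta(d)$ for the diagonal matrix with diagonal $d=(d_x)_{x\in\mathcal S}$. For $d\ge0$, let $\rho(d)$ be the spectral radius of $P\Delta(d)$. When it is a simple eigenvalue, with left and right eigenvectors normalized by $lr=1$, put
$$q(d)=lPr=\sum_{x\in\mathcal S}\frac{\partial\rho}{\partial d_x}(d).\tag{1}$$
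Where defined, $q$ is analytic, algebraic and homogeneous of degree $0$. Direct calculation gives
$$q(\mathbf 1)=1,\qquad q(e_x)=\frac{P^2(x,x)}{P(x,x)}\quad\text{if }P(x,x)>0.\tag{2}$$

A *germ* is a holomorphic function on a domain of the Riemann surface of $\log u$ that contains, for each $T$, all points with $|\arg u|<T$ and $|u|$ large enough. A germ $F$ has *frequency* $\omega\in\mathbb C$ in an open sector if
$$\log^+|e^{-\omega u}F(u)|=o(|u|)$$
as $u\to\infty$ in every closed subsector. Frequencies add under multiplication. By Cauchy's estimate they are preserved by differentiation.

Two analytic lemmas will be needed.

**Lemma 1.** *Let finitely many germs $F_\omega$ have distinct frequencies $\omega$ in a sector of opening greater than $\pi$. If $\sum_\omega F_\omega=0$, then every $F_\omega$ is zero.*

*Proof.* We use Carlson's theorem [T39, §5.8]: a function that is holomorphic and of exponential type in a closed half-plane, and is $O(e^{-\eta|u|})$ on the boundary line for some $\eta>0$, vanishes identically.

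Choose $\phi$ so that the directions $[\phi,\phi+\pi]$ lie in the sector and the numbers $\operatorname{Re}(\omega e^{\mathrm i\phi})$ are distinct. Let $\omega$ give the largest of them, and put $f=e^{-\omega u}F_\omega$. For large $r_0$, the half-plane $\operatorname{Im}(ue^{-\mathrm i\phi})\ge r_0$ lies in the domain of all the germs.

On its boundary $u=e^{\mathrm i\phi}(x+\mathrm ir_0)$, the relation gives $f=O(e^{-2\eta x})$ as $x\to+\infty$, for some $\eta>0$. Also $f=O(e^{\eta|x|/2})$ as $x\to-\infty$. Carlson's theorem applied to $f(u)\exp(\eta ue^{-\mathrm i\phi})$ gives $f=0$. Induction on the number of terms finishes the proof. ∎

Below, $R[F]$ stands for $R(u;F,\partial_uF,\dots,\partial_u^nF)$.

**Lemma 2.** *Let $U$ be a domain, and let $R(u;y_0,\dots,y_n)$ be a nonzero polynomial in the $y_j$ with coefficients holomorphic on $U$. Let*
$$f(z,u)=\sum_\omega f_\omega(u)e^{\omega z}$$
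*be a finite sum with holomorphic coefficients and $f(0,u)=1$. Suppose that, for some holomorphic $\varphi\not\equiv0$ on $\mathbb C^{n+1}\times U$, the function*
$$F=\varphi(z_0,\dots,z_n,u)\prod_{j=0}^nf(z_j,u)$$
*satisfies $R[F]=0$ identically. Then all the $f_\omega$ are constant.*

*Proof.* We may take $R$ of least total degree in the $y_j$ among the nonzero polynomials annihilating $F$. Some $\partial R/\partial y_j$ then fails to annihilate $F$. Differentiate $R[F]=0$ in each $z_j$. For $(z_0,\dots,z_n)$ in a dense open set, this shows that the $n+1$ functions $\partial_{z_j}F$ solve one nontrivial linear differential equation in $u$ of order at most $n$. They are therefore linearly dependent over $\mathbb C$.

Suppose that the zero set of $f$ has an irreducible component that is not of the form $\{z=\text{const}\}$. It is not of the form $\{u=\text{const}\}$ either, since $f(0,u)=1$. It thus contains a graph $u=\zeta(z)$ over a disc $V$, with $\zeta$ injective. On $V^{n+1}\times U$ write
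$$F=\tilde F\prod_{j=0}^n(u-\zeta(z_j))^{n_j},\qquad n_j\ge1,$$
where $\tilde F$ vanishes identically on none of the hypersurfaces $u=\zeta(z_j)$.

For generic $(z_0,\dots,z_n)$, the points $\zeta(z_j)$ are distinct and $\tilde F$ is nonzero at each of them. Then
$$\frac{\partial_{z_j}F}{F}=\frac{\partial_{z_j}\tilde F}{\tilde F}-\frac{n_j\zeta'(z_j)}{u-\zeta(z_j)}$$
has a pole at $\zeta(z_j)$ and at none of the other $n$ points. The $\partial_{z_j}F$ are thus linearly independent, a contradiction.

Consequently the zeros of $f(\cdot,u)$ and their multiplicities do not depend on $u$. Fix $u_0\in U$. Hadamard's factorization gives $f(z,u)=e^{\kappa(u)z}f(z,u_0)$. The continuous function $\kappa$ takes values in the finite set of differences of the $\omega$'s, and $\kappa(u_0)=0$. Hence $\kappa=0$. ∎

## 3. General results

### 3.1. The moment generating function

Let $\beta(s)=\mathbb E\exp(se^{-\alpha L_1})$ and $d_x(s)=\beta(x_1s)-1$. By lack of memory, a batch $x$ of age $r$ contributes the factor $1+e^{-\mu r}d_x(s)$ to the mgf. Conditioning on the arrival times, as in [RW18, Proposition 3], gives
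$$G_t(s)=\mathbb E\Big[\boldsymbol\pi\prod_{i=1}^{N_t}P\big(I+e^{-\mu(t-T_i)}\Delta(d(s))\big)\mathbf 1\Big].\tag{3}$$

If $\alpha=0$, then $\beta(s)=e^s$. If $\alpha>0$ and $\nu=\mu/\alpha$, Watson's lemma gives
$$\beta(s)=\nu\int_0^1e^{sw}w^{\nu-1}\,dw\sim\nu e^s\sum_{m\ge0}\frac{(1-\nu)(2-\nu)\cdots(m-\nu)}{s^{m+1}}\tag{4}$$
as $s\to\infty$ with $|\arg s|\le\pi/4$. This series terminates when $\alpha$ is resonant and diverges otherwise.

Put $v(s)=e^{Ks}$ if $\alpha=0$, and $v(s)=\nu e^{Ks}/(Ks)$ if $\alpha>0$. The entire functions $d_x$ satisfy
$$d_x(s)\ge0\ \text{ for }s>0,\qquad \frac{d_x(s)}{v(s)}\to\mathbb 1_{[x\in\mathcal S_*]}\ \text{ as }\operatorname{Re}s\to\infty,\ \operatorname{Im}s\text{ bounded}.\tag{5}$$
The rest of Section 3 applies to (3) for any entire vector $d(s)$ satisfying (5).

Define
$$A=\mu^{-1}(\Lambda\otimes I+\chi\gamma\otimes P),\qquad B(s)=\mu^{-1}\chi\gamma\otimes P\Delta(d(s)).$$
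The matrix $\mu A$ is the irreducible generator of the pair formed by the phase and the last batch. Let $\boldsymbol\pi_A$ be its stationary vector, and let $\boldsymbol\pi_0=\gamma\otimes\boldsymbol\pi$.

For a matrix $D$, let $Y(u;D)$ be the solution of
$$u\,\partial_uY=Y(A+uD),\qquad Y(1;D)=I,\tag{6}$$
on the Riemann surface of $\log u$. The system also has the row solution
$$y(u;D)=\boldsymbol\pi_A\sum_{n\ge0}u^n\prod_{m=1}^nD(mI-A)^{-1},$$
with factors ordered from left to right. It is entire, because $m(mI-A)^{-1}$ is a stochastic matrix. The next statement is a form of the standard equations of [RN80, MT02, RW18].

**Proposition 3.** *The limit $G_\infty$ exists, locally uniformly in $s\in\mathbb C$. With $\varepsilon=e^{-\mu t}$, any $u\ne0$ and $D=B(s)/u$,*
$$G_t(s)=\boldsymbol\pi_0Y(\varepsilon u;D)^{-1}Y(u;D)\mathbf 1,\qquad G_\infty(s)=y(1;D)Y(u;D)\mathbf 1.\tag{7}$$

*Proof.* Keeping track of the initial and final phase and batch in (3) gives $G_t=\boldsymbol\pi_0\Psi(t)\mathbf 1$. Conditioning on a short initial time interval yields
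$$\partial_t\Psi=\mu(A+e^{-\mu t}B)\Psi,\qquad\Psi(0)=I.$$
Both $Y(e^{-\mu t};B)\Psi(t)$ and $y(e^{-\mu t};B)\Psi(t)$ therefore have zero derivative. Since $Y(w;B)=Y(u;D)^{-1}Y(wu;D)$, the first formula follows.

In the maximum row sum norm, Duhamel's formula gives
$$\|\Psi(t)\|\le e^{\|B\|},\qquad\|\Psi(2t)-e^{\mu tA}\Psi(t)\|\le e^{-\mu t}\|B\|e^{\|B\|}.$$
Also $e^{\mu tA}\to\mathbf 1\boldsymbol\pi_A$, and $\boldsymbol\pi_A\Psi(t)\to y(1;B)$ because $y(0;B)=\boldsymbol\pi_A$. Hence $\Psi(t)\to\mathbf 1y(1;B)$. Finally, $y(1;B)=y(u;D)=y(1;D)Y(u;D)$. ∎

### 3.2. The exponential components

By (5), $B(s)/v(s)$ tends to a nonnegative matrix $D_0$ whose nonzero eigenvalues are those of $(\lambda/\mu)P_*$. Let $\theta_0,\dots,\theta_p$ be its distinct eigenvalues. By (A2), (A3) and the Perron–Frobenius theorem, we may take $\theta_0$ positive and algebraically simple, with $\operatorname{Re}\theta_j<\theta_0$ for $j\ge1$.

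For $D$ near $D_0$, let $\theta(D)$ be the eigenvalue near $\theta_0$. Choose holomorphic left and right eigenvectors $\hat l,\hat r$ with $\hat l\hat r=1$, and put $a(D)=\hat lA\hat r$. For large real $s$, the eigenvectors of $B(s)/v(s)$ are proportional to $\gamma\otimes l$ and $\chi\otimes r$. Thus
$$a\big(B(s)/v(s)\big)=\frac{\gamma\Lambda\chi}{\lambda\mu}+\frac\lambda\mu\,q(d(s)).\tag{8}$$

Define the monodromy matrix $M=M(D)$ by $Y(ue^{2\pi\mathrm i};D)=MY(u;D)$. Since (6) has a simple pole at $0$ with residue $A$, the characteristic polynomial of $M$ is that of $e^{2\pi\mathrm iA}$. In particular it does not depend on $D$.

The next lemma uses the classical Laplace transform method for (6); see [BJL81]. We give the proof because we need uniformity in $D$ when $D_0$ has multiple eigenvalues.

**Lemma 4.** *There are $\delta>0$ and projections $\Pi_0(D),\dots,\Pi_p(D)$, holomorphic near $D_0$ and with sum $I$, having the following properties.*

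*(i) For every $\eta>0$ there are a constant $C$ and a neighbourhood of $D_0$ on which*
$$\|\Pi_jY(u;D)\|\le C|e^{\theta_ju}|e^{\eta|u|},\qquad\|Y(u;D)^{-1}\Pi_j\|\le C|e^{-\theta_ju}|e^{\eta|u|},$$
*whenever $|u|\ge1$ and $-2\delta\le\arg u\le\pi-\delta$.*

*(ii) $\Pi_0=bc$ for a holomorphic column $b(D)$ and row $c(D)$ satisfying*
$$cb=1,\qquad cMb=e^{2\pi\mathrm i\,a(D)}.$$

*Proof.* Take $\delta<\pi/6$ so small that no difference $\theta_j-\theta_{j'}$ has argument in $(\pi/2,\pi/2+3\delta]$, and that each $\theta_j-\theta_0$ with $j\ge1$ has argument in $(\pi/2+3\delta,3\pi/2-3\delta)$.

Choose a large real $\kappa$ with $\kappa+a(D_0)\notin\mathbb Z$, and put $W=u^\kappa Y$. By Gronwall's inequality, $W$ is $O(|u|)$ at $0$ and $O(e^{r_0|u|})$ at infinity for some $r_0$. These bounds hold in every sector of finite opening, uniformly for $D$ near $D_0$. The Laplace transform
$$\Phi(\xi)=\int_0^\infty e^{-u\xi}W(u)\,du$$
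therefore extends, by rotating the ray, to the logarithmic surface over $|\xi|>r_0$. It is $O(|\xi|^{-2})$ at infinity in sectors of finite opening. Transforming (6) gives
$$\partial_\xi\Phi\,(\xi I-D)=-\Phi\,(A+(\kappa+1)I).\tag{9}$$
Thus $\Phi$ continues along every path avoiding the spectrum of $D$. Each branch has polynomial growth in sectors at infinity, which is a regular singular point of (9).

Let $\phi=\pi/2+\delta$. The half-lines $\theta_j+e^{\mathrm i\phi}\mathbb R_+$ are at positive distance from one another. Let $\Gamma_j$ be the positively oriented boundary of the $\eta$-neighbourhood of the $j$th half-line. Here $\eta$ is small, and $D$ is close enough to $D_0$ for its eigenvalues to lie within $\eta/2$ of the $\theta_j$.

For $u>0$, bend the contour in the Laplace inversion formula into a loop around a large half-strip of direction $\phi$. Then shrink it onto the $\Gamma_j$. This gives
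$$W=\sum_jW_j,\qquad W_j(u)=\frac1{2\pi\mathrm i}\int_{\Gamma_j}e^{u\xi}\Phi(\xi)\,d\xi.$$
By (9) and integration by parts, each $W_j$ solves the same system as $W$. Hence $W_j=\Pi_jW$, where $\Pi_j=W_j(1)$ is holomorphic in $D$ and independent of $\eta$.

The loop $\Gamma_j$ can be turned to any direction $\phi\in[\pi/2+\delta/2,\pi/2+3\delta]$ without meeting another eigenvalue, and this continues $W_j$ analytically. For each $u$ in the sector of (i), one of the two extreme directions satisfies $\cos(\phi+\arg u)\le-\sin(\delta/2)$. Estimating the integral on that loop gives the first bound.

The transpose of $Y^{-1}$ solves (6) with $(-A^{\mathsf T},-D^{\mathsf T})$ in place of $(A,D)$. The same argument gives matrices $\Pi_j^*$ with sum $I$ such that $Y^{-1}\Pi_j^*$ obeys the second bound. For $j\ne j'$, the sector has opening greater than $\pi$ and so contains a ray on which $\operatorname{Re}((\theta_j-\theta_{j'})u)<0$. For $D$ near $D_0$, the constant matrix
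$$\Pi_j\Pi_{j'}^*=(\Pi_jY)(Y^{-1}\Pi_{j'}^*)$$
tends to zero on this ray, so it vanishes. It follows that $\Pi_j=\Pi_j\Pi_j^*=\Pi_j^*$. The $\Pi_j$ are therefore projections, and (i) is proved.

At $\xi=\theta=\theta(D)$, the system (9) has a simple pole. Its residue $-(A+(\kappa+1)I)\hat r\hat l$ has rank one and non-integer trace $-a-\kappa-1$. Every row solution is thus the sum of a holomorphic solution and a multiple of one solution of the form
$$(\xi-\theta)^{-a-\kappa-1}\big(\hat l+O(\xi-\theta)\big).$$
The holomorphic part contributes nothing to the integral over $\Gamma_0$. Hence $\Pi_0=bc$, with $b$ and $c$ holomorphic in $D$. By Watson's lemma for loop integrals, $c$ can be normalized so that
$$cY(u;D)=u^ae^{\theta u}\big(\hat l+o(1)\big),\qquad u\to\infty.\tag{10}$$
The loop $\Gamma_0$ can be turned through all directions in $[-\pi/2-\delta,\pi/2+\delta]$. So (10) holds for $0\le\arg u\le2\pi$.

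On the positive axis, (i) shows that $Y-bcY$ is exponentially smaller than $e^{\theta u}$ when $D$ is near $D_0$. Multiply on the left by $c$ and by $cM$, and compare with (10) at arguments $0$ and $2\pi$ respectively. This gives (ii). ∎

### 3.3. A necessary condition for differential algebraicity

**Theorem 5.** *Assume (A1)–(A3), and let $\alpha\ge0$ and $0<t\le\infty$. If $G_t$ is differentially algebraic, then $q(d(s))$ does not depend on $s$ for large real $s$.*

*Proof.* Put $\varepsilon=e^{-\mu t}\in[0,1)$.

*Step 1: change of variable.* The equation $u=v(s)$ defines a germ $s(u)$ that is real for large $u>0$. For $\alpha=0$ it is $K^{-1}\log u$. For $\alpha>0$ it is the solution of $Ks=\log(u/\nu)+\log(Ks)$ obtained by contraction, and $Ks(u)=\log u+\log\log u+O(1)$. By (5),
$$D(u):=B(s(u))/u\longrightarrow D_0$$
in every sector of finite opening. From now on $M,\Pi_j,b,c,a$ are evaluated at $D(u)$, and $\mathcal Y(u)=Y(u;D(u))$.

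For $m\in\mathbb Z$ let
$$\Sigma_m=\{-2\delta<\arg u-2\pi m<\pi-\delta\}.$$
Call a germ *tame* if it has frequency $0$ in every $\Sigma_m$. The entries of $M^{\pm1}$, $\Pi_j$, $b$ and $c$ are tame, as are $s(u)$ and $v'(s(u))$. Since $\partial_s=v'(s)\partial_u$, the germ $F(u)=G_t(s(u))$ satisfies $R[F]=0$ for a nonzero differential polynomial $R$ with tame coefficients. Let $n$ be its order and $N$ its total degree.

By Lemma 1, a finite sum of germs having frequencies in $\Sigma_m$ has uniquely determined components. Such sums form a differential ring. For $z\in\mathbb C$, the map
$$\sigma_{m,z}:\ \sum_\omega F_\omega\longmapsto\sum_\omega e^{\omega z}F_\omega$$
is an automorphism of this ring that commutes with $\partial_u$ and fixes tame germs. It therefore sends solutions of a differential equation with tame coefficients to solutions.

Put $\Pi_j^{(m)}=M^m\Pi_jM^{-m}$, and recall that $Y(u;D)=M^mY(ue^{-2\pi\mathrm im};D)$. For a tame row $w$, Lemma 4 shows that $w\Pi_j^{(m)}\mathcal Y\mathbf 1$ has frequency $\theta_j$ in $\Sigma_m$. Hence
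$$\sigma_{m,z}(w\mathcal Y\mathbf 1)=w\,g_m(z)\,\mathcal Y\mathbf 1,\qquad g_m(z)=\sum_je^{\theta_jz}\Pi_j^{(m)}.\tag{11}$$

For $t<\infty$, let $\mathcal W$ be the space of germs $\boldsymbol\pi_0Y(\varepsilon u;D(u))^{-1}w$ with $w$ a tame column. For $t=\infty$, let $\mathcal W$ be the space of tame germs. By Lemma 4 again, each element of $\mathcal W$ decomposes in each $\Sigma_m$ into components of frequencies $-\varepsilon\theta_j$, and these belong to $\mathcal W$.

*Step 2: the dominant component.* Insert $I=\sum_j\Pi_j^2$ in (7). This decomposes $F$ in $\Sigma_0$ into components of frequencies $(1-\varepsilon)\theta_j$. The component with $j=0$ is $\varphi_0h$, where $h=c\mathcal Y\mathbf 1$ and $\varphi_0\in\mathcal W$. We claim that it is not zero.

Let $s>0$ be large and $u=v(s)$. Let $\tilde r\ge0$ be the right Perron vector of $B=B(s)$, with entries summing to one. Its eigenvalue is $\Theta=u\theta(D(u))\sim\theta_0u$. As $s\to\infty$, both $\boldsymbol\pi_0\tilde r$ and $\boldsymbol\pi_A\tilde r$ have positive limits. Choose $C$ with $A+CI\ge0$ entrywise. Any nonnegative row solution of $w\,\partial_w\psi=\psi(A+wB)$ satisfies
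$$w\,\partial_w(\psi\tilde r)\ge(w\Theta-C)\,\psi\tilde r.$$
Therefore, for $0<w_0<1$,
$$\psi(1)\mathbf 1\ge\psi(w_0)\tilde r\;w_0^C\,e^{(1-w_0)\Theta}.$$

For $t<\infty$, apply this with $w_0=\varepsilon$ and $\psi(\varepsilon)=\boldsymbol\pi_0$. This solution stays nonnegative on $[\varepsilon,1]$, because the off-diagonal entries of $A+wB$ are nonnegative. For $t=\infty$, apply it to $\psi(w)=y(w;B)\ge\boldsymbol\pi_A$ with $w_0$ arbitrarily small. In both cases $\psi(1)\mathbf 1=G_t(s)$, so
$$\liminf_{u\to+\infty}u^{-1}\log F(u)\ge(1-\varepsilon)\theta_0.$$
The components with $j\ge1$ grow more slowly, which proves the claim.

Let $R_N$ be the homogeneous part of degree $N$ of $R$. Since $\theta_0>0$ and $\theta_0>\operatorname{Re}\theta_j$ for $j\ge1$, the component of $R[F]$ of frequency $N(1-\varepsilon)\theta_0$ is $R_N[\varphi_0h]$. Thus $R_N[\varphi_0h]=0$.

*Step 3: a family of solutions.* Fix $m\ge1$ and put
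$$f(z,u)=c\,g_1(z)g_2(z)\cdots g_m(z)\,b.$$
This is a finite exponential sum in $z$ with tame coefficients, and $f(0,u)=1$. We show by induction on $j\ge0$ that $R_N$ annihilates a function
$$\varphi_j\cdot\prod_{i<j}f(z_i,u)\cdot h,\tag{12}$$
where $\varphi_j\not\equiv0$ is a finite exponential sum in $z_0,\dots,z_{j-1}$ with coefficients in $\mathcal W$. Step 2 is the case $j=0$.

Apply $\sigma_{1,z_j},\dots,\sigma_{m,z_j}$ to (12), in this order. By (11) we obtain a solution
$$\tilde\varphi\cdot\prod_{i<j}f(z_i,u)\cdot c\,g_1(z_j)\cdots g_m(z_j)\mathcal Y\mathbf 1.\tag{13}$$
Here $\tilde\varphi$ is a finite exponential sum in $z_0,\dots,z_j$ with coefficients in $\mathcal W$. It is not identically zero, since it equals $\varphi_j$ at $z_j=0$.

Order $\mathbb C$ by real part and then by imaginary part. Among the components of $\tilde\varphi$ in $\Sigma_0$ that do not vanish identically in $(z_0,\dots,z_j,u)$, let $\varphi_{j+1}$ be the one of largest frequency, say $\omega$. All frequencies of (13) in $\Sigma_0$ are at most $\omega+\theta_0$. Since $\Pi_0=bc$, its component of that frequency is
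$$\varphi_{j+1}\cdot\prod_{i\le j}f(z_i,u)\cdot h.$$
Taking the component of frequency $N(\omega+\theta_0)$ in the homogeneous equation satisfied by (13), we see that this function is again annihilated by $R_N$. The induction is complete.

*Step 4: conclusion.* Apply Lemma 2 to (12) with $j=n+1$, on a far part of $\Sigma_0$ where the finitely many germs involved are holomorphic. All coefficients of $f$ are constant. By Lemma 4(ii), the coefficient of $e^{m\theta_0z}$ is
$$c\,\Pi_0^{(1)}\cdots\Pi_0^{(m)}b=(cMb)^m\,cM^{-m}b=e^{2\pi\mathrm ima}\,cM^{-m}b.$$
Hence $cM^{-m}b=\kappa_me^{-2\pi\mathrm ima}$ for all $m\ge0$, with constants $\kappa_m$ and $\kappa_0=1$.

Let $\sum_mp_mX^m$ be the characteristic polynomial of $M^{-1}$. Its coefficients do not depend on $u$, and $p_0\ne0$. The Cayley–Hamilton theorem gives
$$\sum_mp_m\kappa_m\,e^{-2\pi\mathrm ima}=0.$$
So $e^{-2\pi\mathrm ia}$ is a root of a fixed nonzero polynomial. By continuity $a$ is constant, and (8) finishes the proof. ∎

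## 4. Special cases

We first identify what constancy of $q$ means for the chain.

**Lemma 6.** *Let $\mathcal C\subset(0,\infty)^{\mathcal S}$ be a convex cone containing $\mathbf 1$. If $q$ is constant on $\mathcal C$, then $\rho(d)=\boldsymbol\pi d$ on $\mathcal C$. If moreover $\mathcal C=(0,\infty)^{\mathcal S}$, then $(X_i)$ is iid.*

*Proof.* The constant is $q(\mathbf 1)=1$. By (1), $\rho(d+w\mathbf 1)=\rho(d)+w$ for $w>0$. Therefore
$$\rho(d)=w\big(\rho(\mathbf 1+d/w)-1\big)\longrightarrow\boldsymbol\pi d\qquad(w\to\infty).$$

In the second case this identity extends by continuity to all $d\ge0$. Taking $d=e_x$ gives $P(x,x)=\boldsymbol\pi(x)$. Taking $d=e_x+e_y$ shows that the trace of the corresponding $2\times2$ submatrix is one of its eigenvalues, so its determinant vanishes. Thus $P(x,y)P(y,x)=\boldsymbol\pi(x)\boldsymbol\pi(y)$ for all $x,y$, and
$$\sum_{x,y}\sqrt{\boldsymbol\pi(x)P(x,y)}\,\sqrt{\boldsymbol\pi(y)P(y,x)}=1.$$
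This is the equality case of the Cauchy–Schwarz inequality for two unit vectors. The two square roots are therefore equal for all $x,y$, which gives $P(x,y)=\boldsymbol\pi(y)$. ∎

### 4.1. Non-resonant discount rates

The first assertion below is of a type familiar from the theory of $E$-functions [S89]. We include a short proof.

**Lemma 7.** *Let $\alpha$ be non-resonant.*

*(i) The functions $\beta(s),\beta(2s),\dots,\beta(Ks)$ are algebraically independent over $\mathbb C$.*

*(ii) Suppose that $P$ restricted to $\{x_1\ge1\}$ is irreducible, and that $G_t$ is differentially algebraic for some $0<t\le\infty$. Then $q$ is constant on the set of vectors $d_x=g(x_1)$ with $g(0)=0$ and $g(1),\dots,g(K)>0$.*

*Proof.* (i) Ostrowski's theorem [K68] states the following. Let $\mathbb F\supset\mathbb C$ be a differential field of meromorphic functions on a domain. If meromorphic functions with derivatives in $\mathbb F$ are algebraically dependent over $\mathbb F$, then a nontrivial $\mathbb C$-linear combination of them belongs to $\mathbb F$.

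Take $\mathbb F=\mathbb C(s,s^\nu,e^s)$ on the right half-plane. The derivative of $s^\nu\beta(xs)$ is $\nu s^{\nu-1}e^{xs}\in\mathbb F$. An algebraic relation would thus give $\sum_xc_xs^\nu\beta(xs)\in\mathbb F$ with constants $c_x$ not all zero.

Let $x$ be the largest index with $c_x\ne0$. By (4), this sum divided by $e^{xs}$ has a divergent asymptotic expansion in real powers of $s$ as $s\to+\infty$. On the other hand, a nonzero element of $\mathbb F$ has the form $e^{ms}\phi(s)(1+O(e^{-s/2}))$ with $\phi\in\mathbb C(s,s^\nu)$. The expansion of $\phi$ in real powers of $s$ converges for large $s$. This contradicts the uniqueness of asymptotic expansions.

(ii) On this connected set $\rho$ is simple, so $q$ is an analytic and algebraic function of $g=(g(1),\dots,g(K))$. By Theorem 5 it equals a constant $\kappa$ on the curve $g(x)=\beta(xs)-1$, for large $s$. If $q\not\equiv\kappa$, there is a relation
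$$\sum_ja_j(g)(q-\kappa)^j=0$$
with polynomial coefficients and $a_0\ne0$. Then $a_0$ vanishes on the curve, contrary to (i). ∎

**Theorem 8.** *Assume (A1) and (A2). Let $k=1$, $0\notin\mathcal S$ and $P(K,K)>0$, and let $\alpha$ be non-resonant. For each $0<t\le\infty$, the mgf $G_t$ is differentially algebraic if and only if $(X_i)$ is iid.*

*Proof.* If $G_t$ is differentially algebraic, Lemma 7 shows that $q$ is constant on $(0,\infty)^{\mathcal S}$. Lemma 6 then gives independence.

Conversely, if $P=\mathbf 1\boldsymbol\pi$, then (3) reduces to the same formula for a one-state chain, with $d(s)$ replaced by the scalar $\boldsymbol\pi d(s)$. Take $u=\boldsymbol\pi d(s)$ in (7) for that chain, so that $D$ is constant. By (6), the entries of $Y(u;D)$ and of its inverse are differentially algebraic in $u$. So is $\beta$, because $s\beta'+\nu\beta=\nu e^s$. Closure under composition finishes the proof. ∎

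The converse argument is valid for every $\alpha\ge0$. The direct argument also gives information on multivariate inputs and on empty batches.

**Proposition 9.** *Assume (A1)–(A3), and let $\alpha$ be non-resonant. In each of the following cases $G_t$ is differentially transcendental for all $0<t\le\infty$.*

*(i) The dimension $k$ is arbitrary, $x_1\ge1$ on $\mathcal S$, and for some real function $g$,*
$$\sum_{n\ge1}\operatorname{Cov}\big(g(X_{01}),g(X_{n1})\big)\ne0.$$

*(ii) $k=1$, $\mathcal S=\{0,\dots,K\}$, all entries of $P$ are positive, and the ratios $P^2(x,x)/P(x,x)$, $1\le x\le K$, are not all equal.*

*Proof.* Suppose that $G_t$ is differentially algebraic. In case (i), put $d_x=g(x_1)$. Lemmas 6 and 7 show that $\rho(\mathbf 1+zd)$ is affine in $z$ near $0$. Second-order perturbation of the simple eigenvalue $1$ of $P$ gives its $z^2$ coefficient as
$$\sum_{n\ge1}\boldsymbol\pi\Delta(d)(P^n-\mathbf 1\boldsymbol\pi)\Delta(d)\mathbf 1.$$
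This is the stated sum of covariances, a contradiction.

In case (ii), Lemma 7 and continuity give $q(e_1)=\dots=q(e_K)$. By (2) this is again a contradiction. ∎

### 4.2. Resonant discount rates

We now show that no rate can be removed from the excluded set in Theorem 8. The construction adapts to Markov chains the classical antisymmetric perturbation that gives two dependent variables whose sum has the convolution of their laws; see [F71].

**Theorem 10.** *Assume (A1), and let $\alpha$ be resonant. Put $K=6$ if $\alpha=0$, and $K=12n$ if $\alpha=\mu/n$. There is a stationary Markov chain on $\{1,\dots,K\}$ that is not iid, has all transition probabilities positive, and has the following property. For every interarrival distribution and every $t$, the variable $\tilde Z_1(t)$ has the same distribution as with iid uniform batches.*

*In particular, under (A2), $G_t$ is differentially algebraic for all $0<t\le\infty$.*

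*Proof.* Let $J_1=\{1,\dots,K/2\}$ and $J_2=\{K/2+1,\dots,K\}$. We first find a nonzero real matrix $C$, supported on $J_1\times J_2$ and with zero row and column sums, such that
$$\sum_{x,y}C(x,y)\beta(xs)\beta(ys)=0\qquad\text{for all }s.\tag{14}$$

For $\alpha=0$, take the $J_1\times J_2$ block to be
$$\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix}.$$
Its entries sum to zero along each line $x+y=\text{const}$, which is (14).

For $\alpha=\mu/n$, integration by parts in (4) expresses $\beta(s)$ as a linear combination of $s^{-n}$ and $e^ss^{-j}$, $1\le j\le n$. All the products in (14) therefore lie in the span of
$$e^{ms}s^{-j},\qquad0\le m\le18n,\quad2\le j\le2n.$$
This span has dimension $(18n+1)(2n-1)=36n^2-16n-1$. The matrices on $J_1\times J_2$ with zero row and column sums form a space of larger dimension, $(6n-1)^2=36n^2-12n+1$. So $C$ exists.

Let $\boldsymbol\pi$ be uniform, and scale $C$ so that $P=\mathbf 1\boldsymbol\pi+C$ has positive entries. Then $P$ is doubly stochastic and differs from $\mathbf 1\boldsymbol\pi$. Write $V_i=I+e^{-\mu(t-T_i)}\Delta(d(s))$. The expression under the expectation in (3) is
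$$\boldsymbol\pi V_1PV_2P\cdots PV_{N_t}\mathbf 1.$$
Since $J_1$ and $J_2$ are disjoint, $CV_iC=0$. By (14) and the zero row and column sums, $\boldsymbol\pi V_iCV_{i+1}\mathbf 1=0$.

Expand each $P$ as $\mathbf 1\boldsymbol\pi+C$. A term with two consecutive $C$'s vanishes by the first identity. Any other term containing a $C$ vanishes by the second. Only $\prod_i\boldsymbol\pi V_i\mathbf 1$ remains, and this is the expression for iid batches. ∎

By Theorem 8, each of these chains has a differentially transcendental mgf at every non-resonant rate. The six-state chain, for instance, gives an exactly compound Poisson queue under Poisson arrivals when $\alpha=0$, and loses differential algebraicity under arbitrarily small discounting.

Dependent chains of this kind are exceptional even at resonant rates.

**Proposition 11.** *Assume (A1) and (A2). Let $k=1$, $0\notin\mathcal S$, $P(K,K)>0$, $\alpha\ge0$ and $0<t\le\infty$. If $P^2(K,K)\ne P(K,K)$, then $G_t$ is differentially transcendental. If $\mathcal S$ has two elements, $G_t$ is differentially algebraic if and only if $(X_i)$ is iid.*

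*Proof.* The vector $d(s)/s$ is analytic with positive entries on the whole real line, so $q(d(s)/s)$ is real analytic. If $G_t$ is differentially algebraic, this function is constant by Theorem 5.

As $s\to-\infty$ we have $d(s)\to-\mathbf 1$, so the constant is $q(\mathbf 1)=1$. Letting $s\to+\infty$ shows that it is also $q(e_K)$. By (2), $P^2(K,K)=P(K,K)$.

If $\mathcal S=\{x,K\}$, then
$$P^2(K,K)-P(K,K)=P(K,x)\big(P(x,K)-P(K,K)\big).$$
This vanishes only when the two rows of $P$ coincide. The converse was shown in the proof of Theorem 8. ∎

**Corollary 12.** *Whenever $G_t$ is differentially transcendental, neither the moments nor the cumulants of the corresponding distribution satisfy a nontrivial linear recurrence of fixed order with polynomial coefficients. If $\alpha=0$, its probabilities satisfy no such recurrence either. In particular they obey no Panjer-type recursion of finite order.*

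*Proof.* Such a recurrence gives a linear differential equation with polynomial coefficients for $G_t(s)$, for $\log G_t(s)$, or for the probability generating function $G_t(\log z)$, respectively. Each would make $G_t$ differentially algebraic. ∎

**Example 13.** Take Poisson arrivals of rate $\lambda$ and the matrix
$$P=\begin{pmatrix}1/4&3/4\\1/2&1/2\end{pmatrix}$$
used in [RW18, Section 4.1]. There the batch sizes are $0$ and $1$. Choosing $u=\beta(s)-1$ makes $D$ constant in (7), so $G_t$ is differentially algebraic.

Now keep $P$ and let the sizes be $1$ and $2$. Since $P^2(2,2)=5/8\ne1/2$, the mgf is differentially transcendental for all $\alpha\ge0$ and $0<t\le\infty$.

There is nevertheless a formula for $G_\infty$, valid for any two-state chain with Poisson arrivals. Write $A=-\kappa(I-\mathbf 1\boldsymbol\pi)$, where $\kappa=(\lambda/\mu)(2-\operatorname{tr}P)$. For $s>0$, let $\theta_+>\theta_-$ be the eigenvalues of $B=B(s)$, and let $m=\boldsymbol\pi B\mathbf 1$.

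The function $H(w)=y(w;B)\mathbf 1$ satisfies $H'=yB\mathbf 1$. Differentiating again and using the Cayley–Hamilton theorem gives
$$w\big(H''-(\theta_++\theta_-)H'+\theta_+\theta_-H\big)+\kappa(H'-mH)=0,\qquad H(0)=1.$$
After removing the factor $e^{\theta_-w}$, this is Kummer's equation. Hence
$$G_\infty(s)=e^{\theta_-}\,{}_1F_1\Big(\kappa\,\frac{m-\theta_-}{\theta_+-\theta_-};\ \kappa;\ \theta_+-\theta_-\Big).$$
The first parameter depends on $s$. For the chain above on $\{1,2\}$, Proposition 11 shows that no finite combination of elementary and hypergeometric functions with fixed parameters can replace this expression.

## 5. Application: customer types determined by a semi-Markov environment

Suppose that customers arrive one at a time and that their types form a Markov chain, so that $\mathcal S=\{e_1,\dots,e_k\}$. Customers of type $j$ join queue $j$ and have exponential service times of rate $\mu_j$.

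This covers the vector process of [RW18, Section 6], where the type is the pair of states of the environment before and after a transition. Only pairs of positive probability are retained. If the environment has at least two states, this chain of pairs is never iid. If some state $\ell$ can follow itself, (A3) holds with $(\ell,\ell)$ as type $1$.

Each marginal mgf is differentially algebraic, as in the first part of Example 13. The joint mgf behaves differently, and no discount rate is exceptional.

**Theorem 14.** *Assume (A2). Let $\mathcal S=\{e_1,\dots,e_k\}$ and $P(e_1,e_1)>0$, and suppose that $(X_i)$ is not iid. Fix $\alpha\ge0$ and $0<t\le\infty$, and consider*
$$s\longmapsto\mathbb E\exp\Big(s\tilde Z_1(t)+\sum_{j=2}^ks_j\tilde Z_j(t)\Big),\tag{15}$$
*understood as a limit when $t=\infty$.*

*(i) If $\mu_1=\dots=\mu_k$, this function is differentially transcendental for almost every $(s_2,\dots,s_k)\in(0,\infty)^{k-1}$.*

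*(ii) It is differentially transcendental for almost every $(\mu_1,\dots,\mu_k,s_2,\dots,s_k)\in(0,\infty)^{2k-1}$.*

*Proof.* (i) The function (15) is given by (3) with $d_1(s)=\beta(s)-1$ and constants $d_j=\beta(s_j)-1>0$ for $j\ge2$. Condition (5) holds with $K=1$, so Theorem 5 applies.

If (15) is differentially algebraic, then $q(d_1,d_2,\dots,d_k)$ is constant for large $d_1$, and hence for all $d_1>0$ by analyticity. Letting $d_1\to\infty$ gives
$$q(1,d_2,\dots,d_k)=q(1,0,\dots,0).$$
By Lemma 6 and homogeneity, the left side is a nonconstant real analytic function of $(d_2,\dots,d_k)$. The equality therefore holds only on a null set. Since $s_j\mapsto\beta(s_j)-1$ is a diffeomorphism of $(0,\infty)$, (i) follows.

(ii) With unequal rates, the differential equation for $\Psi$ in Proposition 3 holds with $e^{-\mu t}d_j$ replaced by $e^{-\mu_jt}d_j$, where $d_j$ is computed from the rate $\mu_j$. Thus (15) is jointly holomorphic in $s$, the $s_j$ and the $\mu_j$, for $\operatorname{Re}\mu_j>0$. This remains true at $t=\infty$. Indeed, $\Psi$ is bounded and $\boldsymbol\pi_A\partial_t\Psi$ decays exponentially, locally uniformly in the parameters, so the Duhamel estimate used there gives locally uniform convergence.

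Consider any finite set of distinct monomials in $s$, the function (15) and its $s$-derivatives. Their Wronskian is holomorphic in all the variables, and by (i) it is not identically zero. It therefore vanishes identically in $s$ only for a null set of real parameters. There are countably many such sets of monomials, and (ii) follows. ∎
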